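# Can three classifiers predict an ensemble?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Hodgkinson, Theisen and Mahoney forecast the majority vote error rate of a large ensemble from the votes of three of its members. We determine how far such a forecast can be improved under favourable conditions: the forecaster sees full logit vectors, has unlimited labelled data, and knows that the logits at each input are Gaussian across training runs. (1) For $K$ classes and $N\ge3$, exactly $\min\{N,K\}$ classifiers are needed to determine the expected error rate of an $N$-member vote. If the ensemble averages logits instead, two suffice for every $K$. (2) With $K-1$ classifiers the failure is complete. We construct two ensembles whose labelled logits have exactly the same distribution over any $K-1$ members, although their votes have error rates at most $\varepsilon$ and at least $1-\varepsilon$ once $N\ge\mathrm{poly}(K/\varepsilon)$. The same happens for probability averaging, and polarization can be hidden between $\varepsilon$ and $4-\varepsilon$. (3) For $K\ge4$, three classifiers cannot tell whether the bound of Kim et al. is nearly attained or too large by an arbitrary factor, even for competent, $4/3$-polarized ensembles.

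## 1 Introduction

Each member of a deep ensemble [LPB17] costs a training run, so one would like to know the benefit of a large ensemble before building it. Kim et al. [KHTM24] proposed a forecast based on three classifiers and found it accurate on several ten-class image datasets. It combines their error rates and disagreement with a coefficient called polarization.

The forecast uses only predicted labels, and the limits of that information are well studied. Even for two classes, no fixed number of votes per input determines the limiting error rate [Liu26b, LHLC26]. However, a trained network also reports logits, whose variation across runs is often modelled as Gaussian. With Gaussian logits the lower bounds for votes no longer apply. In the binary case, two classifiers then determine the error rate of every ensemble size. This suggests that a refined three-classifier forecast could be exact.

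We show that this is true for at most three classes and false from four classes on. Our contributions are the following.

(i) We find the **exact number of classifiers** that determines the error rate of an $N$-member vote. It is $\min\{N,K\}$, or $\min\{N,r+1\}$ if the logit covariances have rank at most $r\le K-1$ (Theorem 1). For logit averaging it is two (Corollary 1).

(ii) We prove a **curvature criterion** under which $K-1$ classifiers can leave an error rate completely undetermined (Theorem 2). It applies to the majority vote, to probability averaging, and to polarization (Theorem 3).

(iii) We show that the obstruction **survives the assumptions of [KHTM24]**. It occurs under restricted entropy (Theorem 3), under competence and $4/3$-polarization (Corollary 2), and for interpolating models trained by gradient flow (Corollary 3).

Section 2 sets up the problem and reviews earlier work. Sections 3, 4 and 5 present the three contributions, and Section 6 discusses their scope. The longer proofs are in Appendix A.

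## 2 Preliminaries

### 2.1 Notations

Let $(X,Y)\sim\mathcal D$ have labels in $\{0,\dots,d\}$, where $d=K-1\ge1$. Only differences of logits matter, so we fix the logit of label $0$ at zero and write $U_h(x)\in\mathbb R^d$ for the other logits of a classifier $h$. Its vote $h(x)$ is the label with the largest logit, with ties going to the smallest label.

An ensemble is a distribution $\rho$ over classifiers, considered together with $\mathcal D$. We write $L_N$ for the expected error rate of the majority vote of $N$ independent draws from $\rho$. This vote returns the most frequent label and breaks ties uniformly. Likewise, $L_\infty$ is the error rate of the $\rho$-weighted vote. The point-wise error rate and the polarization [KHTM24] are
$$
W_\rho=\mathbb P_{h\sim\rho}(h(X)\ne Y),\qquad \eta_\rho=\frac{\mathbb P_{\mathcal D}(W_\rho>1/2)}{\mathbb E_{\mathcal D}[W_\rho^2]}\in[0,4].
$$
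The standard normal density and distribution function are $\varphi$ and $\Phi$. For a signed measure, $\|\cdot\|$ is the total variation norm, with $\|\delta_x\|=1$.

**Definition 1 (Gaussian ensemble).** An ensemble is *Gaussian* if $U_h(x)\sim\mathcal N(\mu(x),\Sigma(x))$ under $h\sim\rho$, for every $x$. Its *mixing law* $\pi$ is the distribution of $(Y,\mu(X),\Sigma(X))$.

Gaussian outputs arise in wide networks [LXS+19] and linearized Laplace approximations [IKB21]. A per-input Gaussian model across training runs is also used in [CCN+22]. The mixing law determines every $L_N$ and $\eta_\rho$. Any mixing law can occur: take $x=(\mu,\Sigma)$ and $U_h(x)=\mu+\Sigma^{1/2}\xi$ with $\xi\sim\mathcal N(0,I)$.

**Definition 2 (Profile).** The *$M$-profile* of an ensemble is the distribution of
$$
(Y,U_{h_1}(X),\dots,U_{h_M}(X)),
$$
where $(X,Y)\sim\mathcal D$ and $h_1,\dots,h_M\sim\rho$ are independent. On a given class of ensembles, *$M$ classifiers determine* a quantity if ensembles with equal $M$-profiles have equal values of it.

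The profile gives the expectation of every test-set average computed from the labels and the logits of $M$ classifiers. In particular, the 3-profile gives the population values of all the averages in the forecast of [KHTM24].

### 2.2 Earlier work on forecasts and identifiability

Second-order bounds on $L_\infty$ were developed in [MLIS20, TKY+23]. The latter paper calls an ensemble *competent* if
$$
\mathbb P(W_\rho\in[t,1/2))\ge\mathbb P(W_\rho\in[1/2,1-t])\qquad\text{for all }0\le t\le1/2.
$$
An ensemble is *tie-free* if, almost surely, the true label and a wrong label do not each receive exactly half of the vote. For tie-free ensembles with $\eta_\rho\le4/3$, Theorem 4 of [KHTM24], with the best value of its entropy parameter, reads
$$
L_\infty\le\overline L:=\tfrac43\,\mathbb E[W_\rho^2].\tag{1}
$$
Their forecast estimates this bound from three classifiers and corrects it for the ensemble size.

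Recent lower bounds concern forecasts from votes. Liu [Liu26a] studies what two binary votes per input identify, and shows in [Liu26b] that no fixed number identifies the whole voting curve. Lin et al. [LHLC26], building on work of Zhang and Amini, give minimax rates for the limiting accuracy under margin conditions. These arguments use the fact that $M$ binary votes reveal only $M$ moments of $W_\rho$. Our examples must instead match the entire joint distribution of the logits. We know of no earlier lower bound for ensemble forecasts with this information.

For mixtures, it is classical that one observation does not identify the joint law of a normal mean and variance [Tei60]. Ho and Nguyen [HN15] trace the weak identifiability of finite Gaussian mixtures to the heat equation. Vandermeulen and Scott [VS19] find the group size that identifies a finite nonparametric mixture, in terms of its number of components. Our mixing laws are unrestricted, and the threshold depends on the dimension. Non-identifiability of $\pi$ alone does not settle our question, as logit averaging will show.

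## 3 The Number of Classifiers a Forecast Needs

In this section, we state the exact threshold and prove that it suffices.

**Theorem 1.** *Let $K\ge2$ and $3\le N\le\infty$. On Gaussian ensembles with $K$ classes, the least number of classifiers that determines $L_N$ is $\min\{N,K\}$. More generally, on those with $\operatorname{rank}\Sigma(X)\le r$ almost surely, where $1\le r\le K-1$, it is $\min\{N,r+1\}$.*

**Example 1.** With ten classes, three classifiers do not determine $L_4$, and nine do not determine $L_{10}$. Ten classifiers determine $L_N$ for every $N$.

The case $N=2$ is excluded because $L_2=L_1$. The lower bound is proved in Appendix A.3. The upper bound follows from the next proposition, which adapts the standard completeness argument for the normal sample mean and covariance.

**Proposition 1.** *On Gaussian ensembles with $\operatorname{rank}\Sigma(X)\le M-1$ almost surely, $M$ classifiers determine the mixing law. In particular, $K$ classifiers always do.*

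*Proof.* A fixed linear transformation turns the $M$ logit vectors into their mean $\bar U\sim\mathcal N(\mu,\Sigma/M)$ and contrasts $V_1,\dots,V_{M-1}\sim\mathcal N(0,\Sigma)$. These are independent given $(Y,\mu,\Sigma)$. Let $\Pi$ be the orthogonal projection onto the span of the contrasts. By the rank assumption, $\Pi$ is almost surely the projection onto the range of $\Sigma$.

Fix $s\in\mathbb R^d$ and $A\succ0$. Since $\Pi$ has rank at most $M-1$, we can choose vectors $t_1,\dots,t_{M-1}$, measurably in $\Pi$, with $\sum_jt_jt_j^\top=\Pi A\Pi$. As $\Pi\Sigma\Pi=\Sigma$, the profile determines
$$
\mathbb E\Big[\mathbf 1_{Y=y}\,e^{is^\top\bar U+i\sum_jt_j^\top V_j}\Big]
=\mathbb E\Big[\mathbf 1_{Y=y}\,e^{is^\top\mu}\,e^{-s^\top\Sigma s/(2M)}\,e^{-\operatorname{tr}(A\Sigma)/2}\Big].
$$
By Stone–Weierstrass, the functions $e^{-\operatorname{tr}(A\Sigma)/2}$ span a dense subspace of the continuous functions vanishing at infinity on the positive semidefinite cone. Varying $A$ and dividing out the positive factor $e^{-s^\top\Sigma s/(2M)}$, we recover the complex measure $\mathbb E[\mathbf 1_{Y=y}e^{is^\top\mu};\Sigma\in\cdot\,]$. Uniqueness of Fourier transforms in $s$ now gives $\pi$. ∎

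**Remark.** Proposition 1 also yields estimators. Fix a compact set of parameters $(y,\mu,\Sigma)$ with $\Sigma\succ0$. On this set, no nonzero signed measure annihilates the conditional means of all bounded statistics of the label and $K$ logit vectors. By Hahn–Banach, those means are dense in the continuous functions. Hence, for finite $N$, some test-set average over $K$ classifiers estimates $L_N$ with arbitrarily small bias, uniformly over mixing laws on the set.

The dependence on $K$ is specific to the rule that combines the classifiers.

**Corollary 1 (Logit averaging).** *For every $K$ and $2\le N\le\infty$, two classifiers determine the expected error rate of averaging $N$ Gaussian logit vectors, and one does not.*

*Proof.* Apply Proposition 1 in dimension one to $s^\top U_h$. Two classifiers determine the law of $(Y,s^\top\mu,s^\top\Sigma s)$ for every $s$. They therefore determine $\mathbb E[\mathbf 1_{Y=y}e^{is^\top\mu-s^\top\Sigma s/(2N)}]$, and so the joint law of $Y$ and the averaged logits.

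For the second claim, take $Y=0$. Compare $(\mu,\Sigma)=(-\mathbf 1,I)$ with $\mu\sim\mathcal N(-\mathbf 1,I)$, $\Sigma=0$. The 1-profiles agree, but the accuracies are $\Phi(\sqrt N)^d$ and $\Phi(1)^d$. ∎

## 4 Ensembles That $K-1$ Classifiers Cannot Tell Apart

In this section, we construct ensembles with equal profiles and then place them on opposite sides of a decision boundary. We take $Y=0$, so a mixing law is a distribution of $\theta=(\mu,\Sigma)$. Uniformly distributed labels can be obtained by randomly permuting the classes at each input.

Use the coordinates $\mu_k$ and $\Sigma_{kl}$, $k\le l$, on $\Omega=\{\theta:\Sigma\succ0\}$. Define a symmetric $K\times K$ matrix of differential operators, indexed by $0,\dots,d$:
$$
\nabla_{00}=0,\qquad \nabla_{0k}=\frac{\partial}{\partial\mu_k},\qquad \nabla_{kl}=(1+\mathbf 1_{k=l})\frac{\partial}{\partial\Sigma_{kl}}\qquad(k,l\ge1).
$$
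Let $J$ have a one in position $(0,0)$ and zeros elsewhere. We use the following operator and its formal adjoint:
$$
\mathcal P=\det(\nabla+dJ),\qquad \mathcal P^*=(-1)^K\det(\nabla-dJ).
$$
For $K=2$, $\mathcal P$ is the heat operator. In general it is a bordered version of Cayley's determinantal operator, which is classically known to annihilate Laplace transforms of measures on singular matrices; see [FK94].

**Lemma 1.** *Let $\chi$ be a finite signed measure with compact support in $\Omega$. Suppose the distribution $\nu=\mathcal P^*\chi$ is a nonzero finite signed measure. Then the positive and negative parts of $\nu$ have equal mass and, after normalization, equal $(K-1)$-profiles.*

*Proof.* The characteristic function of $d$ independent logit vectors at $(t_1,\dots,t_d)$ is
$$
e(\theta)=\exp\Big(i\sum_jt_j^\top\mu-\frac12\sum_jt_j^\top\Sigma t_j\Big).
$$
Each entry of $\nabla+dJ$ multiplies $e$ by the corresponding entry of
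$$
\sum_{j=1}^d\begin{pmatrix}1\\ it_j\end{pmatrix}\begin{pmatrix}1\\ it_j\end{pmatrix}^{\!\top}.
$$
This matrix has rank at most $d<K$, so $\mathcal Pe=0$. Thus $\int e\,d\nu=\int\mathcal Pe\,d\chi=0$ for all $t_1,\dots,t_d$. Taking every $t_j=0$ gives equality of the masses, and the general case gives equality of the profiles. ∎

The decision boundaries that concern us are zero sets of functions
$$
G(\theta)=\mathbb E_{U\sim\mathcal N(\mu,\Sigma)}[g(U)],\qquad |g|\le1.
$$
Write $G_k$ and $G_{kl}$ for derivatives in $\mu$. The heat equation for the Gaussian density gives
$$
\nabla_{kl}G=G_{kl}\qquad(k,l\ge1).\tag{2}
$$
Consequently $\nabla G$ is the bordered Hessian
$$
B=\begin{pmatrix}0&(G_l)_l\\ (G_k)_k&(G_{kl})_{k,l}\end{pmatrix}.
$$
It is invertible exactly when the level surface of $\mu\mapsto G$ is regular and has no zero principal curvature. The next theorem, proved in Appendix A.1, shows that one such point is enough to hide the sign of $G$.

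**Theorem 2 (Curvature criterion).** *Suppose $G(\theta_0)=0$ at a point $\theta_0$ with covariance $I$, and that $B(\theta_0)$ is invertible. Let $\Lambda\ge2$ bound, in absolute value,*

- *the entries of $B(\theta_0)^{-1}$ and the number $1/G_1(\theta_0)$;*
- *all first and second partial derivatives of $G$ on $\{\|\theta-\theta_0\|_1\le1/2\}$.*

*For every $0<\varepsilon<1$ there are mixing laws $\pi^\pm$, supported in $\{\|\theta-\theta_0\|_1\le1/\Lambda\}$, with equal $(K-1)$-profiles and*
$$
\pi^+(G\ge\gamma)\ge1-\varepsilon,\qquad \pi^-(G\le-\gamma)\ge1-\varepsilon,\qquad \gamma=\frac{(\varepsilon/7)^4}{512K^{14}\Lambda^7}.
$$

The boundaries of logit averaging are flat, in agreement with Corollary 1. Voting and averaging softmax probabilities both have curved boundaries, because a third class draws unequal amounts of support from the two leaders. Appendix A.2 verifies this and proves the following.

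**Theorem 3.** *There is an absolute constant $C$ such that, for all $K\ge2$ and $0<\varepsilon\le1/4$, each statement below holds for some pair of Gaussian ensembles with equal $(K-1)$-profiles.*

*(a) $L_N^+\le\varepsilon$ and $L_N^-\ge1-\varepsilon$ for all $(K/\varepsilon)^C\le N\le\infty$.*

*(b) The same inequalities hold for the error rate of averaging $N$ softmax probability vectors.*

*(c) The polarizations satisfy $\eta^+\le\varepsilon$ and $\eta^-\ge4-\varepsilon$.*

*In each pair, $\frac12I\preceq\Sigma(x)\preceq\frac32I$. In (a) and (c), also $\mathbb P_{h\sim\rho}(h(x)\notin\{0,1\})\le\varepsilon$ for every $x$.*

Together with Proposition 1, this shows that polarization and the limiting error rate of probability averaging also need exactly $K$ classifiers.

## 5 Limits of the Three-Classifier Forecast

In this section, we return to the assumptions of [KHTM24]. Their entropy restriction asks that, at each input, all but a fraction $\Delta$ of the votes fall in a small set containing the true label. Theorem 3(a) meets it with a set of two labels and any $\Delta>0$. This restriction therefore does not lower the threshold.

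Nor do competence and $4/3$-polarization, even if the polarization is known exactly.

**Corollary 2.** *For $K\ge3$ and $\varepsilon>0$, there are two competent, tie-free Gaussian ensembles with equal $(K-1)$-profiles, the same polarization $\eta\le4/3$, and the same value $\overline L>0$ of the bound (1), such that*
$$
L_\infty^+\le\varepsilon\,\overline L,\qquad L_\infty^-\ge(1-\varepsilon)\,\overline L.
$$
*Their common average error rate can be made arbitrarily small.*

For $K\ge4$, no valid bound based on the 3-profile can therefore be smaller than $(1-\varepsilon)\overline L$ on the first ensemble. Yet $\overline L$ exceeds its true error rate by a factor of at least $1/\varepsilon$.

The examples can also be produced by training. Consider linear classifiers with matrix-valued inputs $x$, weights $\omega$ and logits $x\omega$. Initialize $\omega\sim\mathcal N(0,I)$, and run gradient flow to convergence on the squared loss, with target $(\mathbf 1_{y=k}-\mathbf 1_{y=0})_{k=1}^d$ for label $y$. The classifiers share $m$ i.i.d. training points and differ only in initialization.

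**Corollary 3.** *Let $0<\varepsilon\le1/4$, $m\ge\varepsilon^{-1}\log(1/\varepsilon)$ and $n\ge1$. Let $\widehat L\in[0,1]$ be any forecast computed from the labels and the logits of $K-1$ such classifiers on $n$ i.i.d. test points. There is a distribution with noiseless labels on which every trained classifier interpolates and*
$$
\mathbb E|\widehat L-L_\infty|\ge\tfrac12-2\varepsilon.
$$

For comparison, the constant forecast $1/2$ always has error at most $1/2$. Both corollaries are proved in Appendix A.4.

## 6 Discussion and Conclusion

For Gaussian logits, determining the performance of a large majority vote takes one classifier per class. Access to logits makes an exact three-classifier forecast possible for $K\le3$. For larger $K$, the accuracy observed in [KHTM24] must rest on further properties of the trained networks. Low rank of the logit covariance is one property that provably helps.

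The results have three limitations. First, the lower bounds are worst-case statements about forecasts from outputs, and they use class correlations that vary with the input. We do not claim that typical networks resemble these examples. Second, the exponent $C$ in Theorem 3 is large and has not been optimized. For small $N$, we prove only that the gap is nonzero. Third, the upper bounds concern the profile. Learning it from a single set of $K$ networks requires their fluctuations to average out across test inputs, and we give no convergence rate. Finding that rate, and the smallest $N$ at which $K-1$ classifiers leave a constant gap, are open problems.

## A Proofs of the main results

### A.1 Proof of Theorem 2

We begin with a one-dimensional lemma. It uses the duality between moment matching and polynomial approximation, as in [LNS99].

**Lemma 2.** *Let $0<\zeta\le1$, $\ell>0$ and $a=\zeta\ell/(2K^2)$. There are signed measures $\sigma_0,\dots,\sigma_K$ supported in $[-\ell,\ell]$ with distributional derivatives $\sigma_j'=\sigma_{j-1}$ for $j\ge1$, such that*
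$$
\|\sigma_0-(\delta_a-\delta_{-a})\|\le\zeta,\qquad \|\sigma_j\|\le3(2\ell)^j.
$$

*Proof.* For a polynomial $q$ of degree less than $K$, Markov's polynomial inequality gives $\sup|q'|\le(K^2/\ell)\sup|q|$ on $[-\ell,\ell]$. Hence $|q(a)-q(-a)|\le\zeta\sup|q|$. By Hahn–Banach and the Riesz representation theorem, some signed measure $\lambda$ on $[-\ell,\ell]$ has $\|\lambda\|\le\zeta$ and $\int q\,d\lambda=q(a)-q(-a)$ for all such $q$.

Set $\sigma_0=\delta_a-\delta_{-a}-\lambda$. For $1\le j\le K$, let $\sigma_j$ have density
$$
t\mapsto\int_{u\le t}\frac{(t-u)^{j-1}}{(j-1)!}\,d\sigma_0(u).
$$
This vanishes outside $[-\ell,\ell]$, since $\sigma_0$ annihilates polynomials of degree less than $K$. Finally, $\|\sigma_0\|\le3$ and $\|\sigma_j\|\le2\ell\|\sigma_{j-1}\|$. ∎

Invertibility of $B$ says that the tangent hyperplane to $\{G=0\}$ is noncharacteristic for $\mathcal P$, in the usual sense [Hör83]. We choose $\chi$ to vary much faster across this hyperplane than along it, so that one term of $\mathcal P^*\chi$ dominates.

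*Proof of Theorem 2.* Set
$$
\zeta=\frac\varepsilon7,\qquad R=\frac{\zeta^2}{32K^9\Lambda^6},\qquad \ell=\frac{\zeta R}{4K^3\Lambda},\qquad a=\frac{\zeta\ell}{2K^2}=2\gamma.
$$

*Coordinates.* Let $t$ be the differential of $G$ at $\theta_0$ applied to $\theta-\theta_0$. Let $z$ list all coordinates of $\theta-\theta_0$ except the $\mu_1$ coordinate. Since $G_1(\theta_0)\ne0$, the pair $(t,z)$ is an affine coordinate system. By the chain rule and (2),
$$
\nabla-dJ=B\,\partial_t+E,\qquad B=B(\theta_0),
$$
where every entry of $E$ is $0$, $-d$, $\partial_{z_i}$ or $2\partial_{z_i}$. These operators commute, so
$$
\frac{(-1)^K}{\det B}\,\mathcal P^*=\det(\partial_tI+B^{-1}E)=\sum_{j=0}^K\partial_t^{K-j}S_j.\tag{3}
$$
Here $S_0=1$, and $S_j$ is the sum of the principal $j\times j$ minors of $B^{-1}E$.

*The measure.* In the $z$ coordinates, let $\psi$ be the $K$-fold convolution of the uniform probability measure on the cube $\{\|z\|_\infty\le R/K\}$. A first partial derivative of one factor has norm $K/R$. By placing each derivative on a different factor, and using $d\le2K/R$, we see that a product of $j\le K$ entries of $E$ maps $\psi$ to a measure of norm at most $(2K/R)^j$.

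The operator $S_j$ is a signed sum of at most $K^j$ products of $j$ entries of $B^{-1}E$. Each such entry is a combination of $K$ entries of $E$ with coefficients bounded by $\Lambda$. Therefore
$$
\|S_j\psi\|\le(2K^3\Lambda/R)^j.
$$
Apply (3) to $\sigma_K\otimes\psi$, with $\sigma_K$ from Lemma 2. The result is the finite signed measure $\nu=\sum_{j=0}^K\sigma_j\otimes S_j\psi$. Since $2\ell\cdot2K^3\Lambda/R=\zeta$,
$$
\|\nu-(\delta_a-\delta_{-a})\otimes\psi\|\le\zeta+3\sum_{j\ge1}\zeta^j\le7\zeta=\varepsilon.
$$
The positive part of $\nu$ thus has mass at least $1-\varepsilon$ on $\{t=a\}$ and at most $\varepsilon$ elsewhere. Its normalization $\pi^+$ satisfies $\pi^+(t=a)\ge1-\varepsilon$. In the same way, the normalized negative part satisfies $\pi^-(t=-a)\ge1-\varepsilon$.

*The support.* On the support of $\sigma_K\otimes\psi$, which contains that of $\nu$, we have $|t|\le R$ and $\|z\|_\infty\le R$. The parameter $\theta$ has at most $K^2$ coordinates. Solving for the $\mu_1$ coordinate gives
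$$
\|\theta-\theta_0\|_1\le2K^2\Lambda^2R\le1/\Lambda.
$$
In particular $\|\Sigma-I\|_{\mathrm{op}}\le1/2$, so Lemma 1 applies and the profiles of $\pi^\pm$ agree. By Taylor's theorem, on this support,
$$
|G-t|\le\tfrac12\Lambda(2K^2\Lambda^2R)^2=a/2.
$$
Hence $G\ge\gamma$ where $t=a$, and $G\le-\gamma$ where $t=-a$. ∎

### A.2 Proof of Theorem 3

In cases (a) and (c), let $q_k(u)$ be the indicator that the logits $(0,u)$ vote for $k$. In case (b), let it be the softmax probability of $k$. Write $p_k(\theta)=\mathbb E[q_k(U)]$, and take
$$
G=p_0-p_1\quad\text{in (a) and (b)},\qquad G=2p_0-1\quad\text{in (c)}.
$$
All constants in this subsection, including those in $O(\cdot)$, are absolute.

When $\Sigma\succeq I/2$, the first and second partial derivatives of $G$ and of each $p_k$ are $O(1)$. Indeed, by (2) they reduce to derivatives in $\mu$ of order at most four. These can be placed on the first factor of $\mathcal N(\mu,I/2)*\mathcal N(0,\Sigma-I/2)$, where they involve at most four coordinates.

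**Lemma 3.** *There are constants $c_0,C_0>0$ with the following property. In each of the three cases, and for $0<w\le c_0/K$, some $\theta_0$ satisfies the hypotheses of Theorem 2 for every $\Lambda\ge C_0/w$, and $p_0(\theta_0),p_1(\theta_0)=\frac12+O(Kw)$.*

*Proof.* Take $\Sigma=I$, $|\mu_1|\le1$, and $\mu_k=-b$ for $k\ge2$. Define $b>0$ by $w=\varphi(b)$ in (a) and (c), and by $w=e^{-b}$ in (b). Taking $c_0$ small makes $b$ large.

A superscript $\circ$ denotes a quantity computed with the classes $k\ge2$ deleted. Thus $G^\circ(\mu_1)=1-2\Phi(\mu_1)$ in (a) and (c), and $G^\circ(\mu_1)=-\mathbb E\tanh(U_1/2)$ in (b). In each case, $G^\circ$ is odd and its derivative is bounded away from zero on $[-1,1]$. We claim that, for $i\in\{0,1\}$ and distinct $k,l\ge2$,
$$
p_i=p_i^\circ+O(Kw),\quad G_1=(G^\circ)'+O(Kw),\quad G_k,\,G_{1k}=O(w),\quad G_{kl}=O(w^2).\tag{4}
$$
Given (4), $G$ has a zero at some $\mu_1=O(Kw)$, and we take this point as $\theta_0$. There $|G_1|$ is bounded below and $p_0,p_1=\frac12+O(Kw)$. We claim also that at $\theta_0$, for some constant $c>0$,
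$$
G_{kk}\le-cw\qquad(k\ge2).\tag{5}
$$

*Cases (a) and (c).* Here
$$
p_0=\Phi(-\mu_1)\prod_{k\ge2}\Phi(-\mu_k),\qquad p_1=\int_0^\infty\varphi(u-\mu_1)\prod_{k\ge2}\Phi(u-\mu_k)\,du.
$$
For $u\ge0$ and $b\ge1$, each factor $\Phi(u+b)$ lies in $[1-w,1]$ and has derivative at most $w$. Differentiating the products gives (4). Moreover,
$$
\partial_{\mu_k}^2p_0=-bw\,\Phi(-\mu_1)\Phi(b)^{d-2},\qquad |\partial_{\mu_k}^2p_1|\le\int_0^\infty(u+b)\varphi(u+b)\,du=w.
$$
Since $\Phi(b)^{d-2}\ge1-Kw$, this gives (5) once $b$ exceeds a constant.

*Case (b).* For $g=q_0-q_1$ and distinct $k,l\ge2$, direct differentiation gives
$$
\partial_1g=-q_1(1+g),\qquad \partial_kg=-gq_k,\qquad \partial_1\partial_kg=q_1q_k(1+2g),
$$
$$
\partial_k\partial_lg=2gq_kq_l,\qquad \partial_k^2g=-gq_k+2gq_k^2.
$$
We have $q_k=q_0e^{U_k}\le e^{U_k}$, and $|q_i-q_i^\circ|\le\sum_{k\ge2}e^{U_k}$ for $i\in\{0,1\}$. Also $\mathbb Ee^{U_k}=\sqrt e\,w$ and $\mathbb Ee^{U_k+U_l}=O(w^2)$, including when $k=l$. These facts give (4), together with
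$$
G_{kk}=-\sqrt e\,w\,\mathbb E[g^\circ q_0^\circ]+O(Kw^2).
$$
Since $q_0^\circ=(1+g^\circ)/2$, the expectation equals $\frac12\mathbb E[(g^\circ)^2]>0$ at $\mu_1=0$. It is Lipschitz in $\mu_1$, and $\mu_1=O(Kw)$. Hence (5) holds for small $c_0$.

*Inverting $B$.* The block of $B$ indexed by $\{0,1\}$ has bounded entries and determinant $-G_1^2$, so its inverse is bounded. This settles $K=2$. For $K\ge3$, (4) shows that the Schur complement of this block is $\operatorname{diag}(G_{kk})_{k\ge2}$ plus a matrix with entries $O(w^2)$. The latter has operator norm $O(Kw^2)$. By (5), for small $c_0$, the Schur complement has an inverse of norm $O(1/w)$. The off-diagonal block of $B$ has norm $O(\sqrt K w)=O(1)$. The block inversion formula now gives $\|B^{-1}\|_{\mathrm{op}}=O(1/w)$. ∎

*Proof of Theorem 3.* Let $\varepsilon'=\varepsilon/12$ and $w=c\varepsilon'/K$, for a sufficiently small constant $c$. Apply Theorem 2 with tolerance $\varepsilon'$ and $\Lambda=C_0/w$, at the point given by Lemma 3. The resulting margin satisfies $(\varepsilon/K)^{O(1)}\le\gamma\le1/8$.

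On both supports, $\frac12I\preceq\Sigma\preceq\frac32I$. By the derivative bound, $p_0$ and $p_1$ lie within $\varepsilon'/2$ of $1/2$ there. Hence $\sum_{k\ge2}p_k\le\varepsilon'$, which gives the last assertion of the theorem.

For (a) and (b), $G\ge\gamma$ implies $p_0-p_k\ge\gamma$ for every $k\ge1$. Hoeffding's inequality, applied to $q_0-q_k\in[-1,1]$, shows that $N$ members then err with probability at most $Ke^{-N\gamma^2/2}$. If $G\le-\gamma$, they are correct with probability at most $e^{-N\gamma^2/2}$. Both bounds are at most $\varepsilon'$ when $N\ge(K/\varepsilon)^C$ for a suitable $C$, and both probabilities are zero for $N=\infty$. The two error rates are therefore at most $2\varepsilon'$ and at least $1-2\varepsilon'$.

For (c), $G=1-2W_\rho$ and $|W_\rho-\frac12|\le\varepsilon'/2$. Thus
$$
\eta^+\le\frac{4\varepsilon'}{(1-\varepsilon')^2}\le\varepsilon,\qquad \eta^-\ge\frac{4(1-\varepsilon')}{(1+\varepsilon')^2}\ge4-12\varepsilon'=4-\varepsilon.\qquad∎
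$$

### A.3 Proof of Theorem 1

Theorem 3 covers large $N$. The next lemma reaches every finite $N$ that we need.

**Lemma 4.** *Let $\max\{K,3\}\le N<\infty$. Let $A_N(\theta)$ be the probability that the vote of $N$ independent $\mathcal N(\mu,\Sigma)$ logit vectors returns label $0$. Then $\mathcal PA_N$ is not identically zero on $\Omega$.*

*Proof.* *Step 1: reduction to derivatives in the means.* Give each classifier its own mean, and call the resulting probability $\widetilde A$. For $\tau_1,\dots,\tau_d\in\mathbb R^N$, put
$$
Q(\tau_1,\dots,\tau_d)=\det\begin{pmatrix}d&(\langle\mathbf 1,\tau_l\rangle)_l\\ (\langle\mathbf 1,\tau_k\rangle)_k&(\langle\tau_k,\tau_l\rangle)_{k,l}\end{pmatrix}.
$$
By the chain rule and the heat equation, $\mathcal PA_N$ equals $Q(\partial)\widetilde A$ evaluated at equal means. Here $\tau_{kj}$ is replaced by the derivative in coordinate $k$ of the mean of classifier $j$. The polynomial $Q$ is a quadratic form in each $\tau_k$ separately.

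Let $V_1\sim\mathcal N(\mu_1,1)$ and $V_k\sim\mathcal N(-b,1)$, $k\ge2$, be independent. We use one of two models for the logits:

- the *plain* model, $U=V$;
- the *sheared* model, in which $U_2=V_1+V_2$ and $U_k=V_k$ for $k\ne2$.

Replacing $\tau_1$ by $\tau_1+\tau_2$ leaves $Q$ unchanged. In either model we may therefore differentiate in the means of $V$.

For $k\ge2$, the logit of label $k$ is $V_k$ plus the logit of a label $c(k)\in\{0,1\}$. Here $c(2)=1$ in the sheared model, and $c(k)=0$ otherwise. The vote thus depends on $V_k$ only through $V_k^+=\max(V_k,0)$.

*Step 2: the limit $b\to\infty$.* For $k\ge2$, the law of $V_k^+$ tends to $\delta_0$ in total variation. Its first derivative in the mean has norm $2\varphi(b)$. For $b\ge1$, its second derivative is $b\varphi(b)(\kappa_b-\delta_0)$, where $\kappa_b$ is the probability measure on $(0,\infty)$ with
$$
\kappa_b((v,\infty))=\frac{(b+v)\varphi(b+v)}{b\varphi(b)}.
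$$
This tends to zero for each $v>0$.

Each monomial of $Q(\partial)\widetilde A$ integrates a bounded function against a product of signed measures, one for each coordinate of each classifier. Divide by $(b\varphi(b))^{K-2}$. A monomial containing $\tau_{kj}\tau_{kj'}$ with $k\ge2$ and $j\ne j'$ then contributes $o(1)$.

The other monomials contain $\prod_{k\ge2}\tau_{kj_k}^2$ for some indices $j_2,\dots,j_d$. The coefficient of this product is $Q(\tau_1,e_{j_2},\dots,e_{j_d})$, where the $e_j$ are standard basis vectors. It vanishes if two indices coincide. Otherwise, a Schur complement gives
$$
\sum_j{}'\tau_{1j}^2-\Big(\sum_j{}'\tau_{1j}\Big)^2=-\sum_{j\ne j'}{}'\tau_{1j}\tau_{1j'},
$$
where the primed sums omit $j_2,\dots,j_d$.

Every surviving term therefore differentiates $K$ distinct classifiers, and all these terms are equal by symmetry. Put $p=\Phi(-\mu_1)$. In the limit, the signed laws of the individual votes are as follows:

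- classifiers $j$ and $j'$ each have $\varphi(\mu_1)(\delta_1-\delta_0)$;
- classifier $j_k$ has $p(\delta_k-\delta_0)$ if $c(k)=0$, and $(1-p)(\delta_k-\delta_1)$ if $c(k)=1$;
- each of the remaining $N-K$ classifiers has $p\delta_0+(1-p)\delta_1$.

Hence the limit of $\mathcal PA_N/(b\varphi(b))^{K-2}$ is a nonzero factor times
$$
\sum_{n=0}^{N-K}\binom{N-K}{n}p^n(1-p)^{N-K-n}\,\Gamma(2n-N+K).\tag{6}
$$
Here $\Gamma(s)$ integrates the winning probability of label $0$ against $(\delta_1-\delta_0)^{\otimes2}\otimes\bigotimes_{k\ge2}(\delta_k-\delta_{c(k)})$, when the remaining votes give label $0$ a lead of $s$ over label $1$. The Bernstein polynomials in (6) are linearly independent. It is thus enough to find one nonzero value of $\Gamma$ in (6).

*Step 3: a nonzero coefficient.* Each label $k\ge2$ receives at most one vote. If labels $0$ and $1$ together have at least three votes, one of them wins. The winning probability of label $0$ is then $H$ of its lead, where $H=(1+\operatorname{sgn})/2$. Define $\beta(s)=H(s+2)-2H(s)+H(s-2)$, so that
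$$
\beta(0)=0,\qquad \beta(1)=-1,\qquad \beta(2)=-\tfrac12,\qquad \beta(s)=0\quad(s\ge3).
$$
If $N>K$, the two labels always have at least three votes, and the plain model gives
$$
\Gamma(s)=\sum_{i=0}^{K-2}(-1)^i\binom{K-2}{i}\beta(s+i).
$$

- If $N-K$ is even, use $\Gamma(2)=-1/2$.
- If $N-K$ is odd and $K\ne4$, use $\Gamma(1)=(K-4)/2$.
- If $N-K$ is odd and $K=4$, use the sheared model, where $\Gamma(1)=2\beta(1)-\beta(0)-\beta(2)=-3/2$.

Finally, let $N=K\ge3$ and use the plain model. Only the term $i=0$ changes. In that term, one vote each for labels $0$ and $1$ produces a $K$-way tie, so $\beta(0)$ is replaced by $1-2/K$. Hence
$$
\Gamma(0)=1-\frac2K+(K-2)-\frac12\binom{K-2}{2}=\frac{(K-2)(4+7K-K^2)}{4K}.
$$
The quadratic factor has discriminant $65$, so it has no integer root and $\Gamma(0)\ne0$. ∎

*Proof of Theorem 1.* The first statement is the case $r=K-1$ of the second. Proposition 1 shows that $r+1$ classifiers suffice. For finite $N$, so do $N$ classifiers, by the definition of $L_N$.

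For the lower bound, set $K'=\min\{N,r+1\}$ and first work with $K'$ classes. If $N=\infty$, Theorem 3(a) gives two ensembles with equal $(K'-1)$-profiles and different values of $L_N$. If $N<\infty$, Lemma 4 gives a ball in $\Omega$ on which $\mathcal PA_N$ has a strict constant sign. Let $\chi$ be a smooth probability density with compact support in that ball, and put $\nu=\mathcal P^*\chi$. Then
$$
\int A_N\,d\nu=\int\mathcal PA_N\,d\chi\ne0,
$$
and Lemma 1 again gives such a pair.

Now give each of the other $K-K'$ labels the constant logit $-1$. These labels never receive a vote, the profiles remain equal, and the covariances have rank $K'-1\le r$. Thus $K'-1$ classifiers do not determine $L_N$, and neither does any smaller number. ∎

### A.4 Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Use the construction for Theorem 3(a), with a small tolerance $\zeta$. At $\theta_0$ we have $p_0=p_1$ and $p_2>0$, so $W_\rho>1/2$. By enlarging $\Lambda$ in Theorem 2, we can ensure that $\frac12+\kappa\le W_\rho\le\frac12+\zeta$ on both supports, for some $0<\kappa\le\zeta$. The limiting error rates are still at most $\zeta$ and at least $1-\zeta$.

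By continuity, some $\theta_*\in\Omega$ has $W_\rho=\frac12-\kappa$. Consider the mixing laws
$$
\alpha\pi^\pm+(1-\alpha)\delta_{\theta_*},\qquad \alpha=\tfrac43\big(\tfrac12-\zeta\big)^2<\tfrac13.
$$
Their $(K-1)$-profiles agree. As $K-1\ge2$, so do their values of $\mathbb E[W_\rho^2]$. Both have $\mathbb P(W_\rho>1/2)=\alpha$ and $W_\rho\ge\frac12-\zeta$. Their polarizations are therefore equal and at most $4/3$. They are tie-free because every label has positive probability.

To check competence, note that for $t\le\frac12-\kappa$ the left side of the defining inequality is $1-\alpha$ and the right side is at most $\alpha$. For $t>\frac12-\kappa$, the right side is zero.

The vote is correct at $\theta_*$. Hence $L_\infty^+\le\alpha\zeta$ and $L_\infty^-\ge\alpha(1-\zeta)$, while
$$
\Big(\frac{1-2\zeta}{1+2\zeta}\Big)^2\le\frac{\alpha}{\overline L}\le1.
$$
Taking $\zeta$ small gives the stated inequalities. To reduce the average error rate, mix both laws with the same mass at $(\mu,\Sigma)=(-\mathbf 1,0)$, where every classifier is correct. This scales $\mathbb E[W_\rho]$, $\overline L$ and $L_\infty^\pm$ by a common factor and preserves the other properties. ∎

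*Proof of Corollary 3.* Take $\pi^\pm$ from Theorem 3(a). For either sign and a large integer $T$, draw $(\mu^{(i)},\Sigma^{(i)})$, $1\le i\le T$, independently from that law. Write the weights as $\omega=(\omega_0,\omega_1,\dots,\omega_T)\in\mathbb R\times(\mathbb R^d)^T$. Define inputs by
$$
x_0\omega=-\omega_0\mathbf 1,\qquad x_i\omega=\omega_0\mu^{(i)}+(\Sigma^{(i)})^{1/2}\omega_i.
$$
All have label $0$. Give $x_0$ probability $\varepsilon$ and every other input probability $(1-\varepsilon)/T$.

The equations $x_i\omega=-\mathbf 1$ have a common solution. Gradient flow therefore converges to the orthogonal projection of the initialization onto the solutions of the training equations, and the classifier interpolates. If $x_0$ is in the training set, these equations fix $\omega_0=1$ and the blocks $\omega_i$ of the training inputs. All other blocks keep their initial values. The logits at unseen inputs are then independent, with laws $\mathcal N(\mu^{(i)},\Sigma^{(i)})$.

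Let $\mathcal E$ be the event that $x_0$ is in the training set and no index $i\ge1$ occurs twice among the $m+n$ training and test draws. It depends only on the indices, and
$$
\mathbb P(\mathcal E)\ge1-(1-\varepsilon)^m-\frac{(m+n)^2}{T}\ge1-\varepsilon-\frac{(m+n)^2}{T}.
$$
Condition on any indices in $\mathcal E$. Each test occurrence of $x_0$ shows the logits $-\mathbf 1$. The other test points show independent draws from the common $(K-1)$-profile. Thus $\widehat L$ has the same conditional law under both signs, whereas
$$
\mathbb E^+[L_\infty\mid\mathcal E]\le\varepsilon,\qquad \mathbb E^-[L_\infty\mid\mathcal E]\ge(1-\varepsilon)^2(1-m/T).
$$
It follows that, for large $T$,
$$
\mathbb E^+|\widehat L-L_\infty|+\mathbb E^-|\widehat L-L_\infty|\ge\mathbb P(\mathcal E)\big[(1-\varepsilon)^2(1-m/T)-\varepsilon\big]>1-4\varepsilon.
$$
One of the two terms exceeds $\frac12-2\varepsilon$. That term is an average over the parameters $(\mu^{(i)},\Sigma^{(i)})_{i\le T}$, so some realization of them gives the required distribution. ∎
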